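# One-vs-Rest Losses versus Realizable H-Consistency for Classes of Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio proved that the Crammer–Singer loss is realizable $H$-consistent for every class $H$ of scoring functions that is closed under scaling, and that the one-vs-rest logistic loss is not when $H$ consists of the linear functions. We show that their negative result extends far beyond linear functions. Let $H$ be closed under scaling and under adding constants, and suppose that the sets $\{h>0\}$ form an infinite family of finite VC dimension. If each of $k\ge4$ classes chooses its own scoring function from $H$, then the one-vs-rest logistic loss is not realizable $H$-consistent. The number four is best possible.

Suppose that $H$ also expresses arbitrarily many thresholds, as do polynomials, regression trees and standard neural networks of any fixed nontrivial size. We then construct a realizable source on which minimizing the loss gives accuracy $O(\log\log k/\sqrt{\log k})$, with a constant independent of $H$. The accuracy tends to zero, uniformly in $H$, for every loss covered by the original negative result. For the quadratic loss, an example shows that it cannot be forced below $1/\mathrm{polylog}(k)$ on finitely supported sources.

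## 1. Introduction

A classifier for $k$ classes is commonly built from scoring functions $h_1,\dots,h_k$ taken from a class $H$, and it predicts a class whose score is largest. In one-vs-rest training, the scores are fitted by minimizing a loss with a separate term for each class, such as

$$L_\ell(y,s_1,\dots,s_k)=-s_y+\sum_{z=1}^k\ell(s_z).$$

The choice $\ell(u)=\ln(1+e^u)$ gives the logistic loss $L_{\rm logit}$, and $\ell(u)=u^2/2$ gives the quadratic loss $L_Q$. Both are consistent when the minimization ranges over all measurable functions (Zhang, 2004).

Long & Servedio (2013) call a loss *realizable $H$-consistent* if minimizing it over $H$ drives the error to zero whenever some $k$ functions from $H$ classify perfectly. They proved that the Crammer–Singer loss has this property for every $H$ that is closed under scaling, deep networks included. Their negative result concerns a single class. For linear functions and $k=8$, they showed that a broad family of losses $L_\ell$ fails, with error at least $1/5$ for $L_{\rm logit}$ and $L_Q$.

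**Is linearity to blame?** There are reasons to suspect so. Rifkin & Klautau (2004) found one-vs-rest to be competitive in experiments with powerful binary learners. Zhang & Agarwal (2020) proved that $L_{\rm logit}$ does learn linearly separable sources if it is minimized over suitable piecewise linear scores. However, a larger $H$ also makes more sources realizable. The question is whether some class of bounded capacity is rich enough to handle all of its own sources.

**Our results.** Apart from trivial cases, there is no such class among those that allow scaling and a bias term. Let $H$ be closed under scaling and under adding constants, and have finite VC dimension.

- If $H$ defines infinitely many sets $\{h>0\}$, then $L_{\rm logit}$ is not realizable $H$-consistent for any $k\ge4$ (Theorem 7). The same holds for the one-vs-rest hinge, exponential, ramp and sigmoid losses. The statement is false for $k=3$ (Proposition 8).
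- If $H$ has arbitrarily many thresholds, then for each loss in the family of Long and Servedio there is a realizable source on which the error is at least $1-\epsilon$, provided that $k\ge k_0(\ell,\epsilon)$ (Theorem 9). The number $k_0$ does not depend on $H$. Thus a single value of $k$ forces 99% error for networks of every size, on sources that the Crammer–Singer loss learns perfectly with the same networks.
- For $L_{\rm logit}$ and $L_Q$, our $k_0$ is exponential in a power of $1/\epsilon$. For $L_Q$ this is unavoidable (Theorem 13).

The closest lower bounds that we know, besides that of Long and Servedio, are due to Daniely et al. (2012). They separate one-vs-rest from multiclass linear classifiers when the base class is halfspaces. Their approximation lower bounds for general base classes concern random codes and trees, and require $k$ to exceed the VC dimension.

Since $H$ is arbitrary, we cannot compute the minimizer of the loss. Instead we use Ramsey's theorem to find points on which $H$ behaves like the functions with at most $r$ sign changes, for some $r$, and we design hard sources whose number of classes is bounded independently of $r$. The first step is a finite form of the alternation number from model theory (see Simon, 2015). Homogeneous sets were used for learning lower bounds by Alon et al. (2019). The resulting errors are a form of the *masking* familiar from linear regression on class indicators (Hastie et al., 2009).

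## 2. Preliminaries

### 2.1. Basics

A *source* is a distribution $P$ on $X\times[k]$. The first two definitions follow Long & Servedio (2013).

**Definition 1.** *A source is* realizable w.r.t. $H$ *if there are $h_1,\dots,h_k\in H$ such that, with probability one, $h_y(x)>h_z(x)$ for all $z\ne y$.*

A tuple $(f_1,\dots,f_k)\in H^k$ is a *$\delta$-minimizer* if its expected loss is within $\delta$ of the infimum over $H^k$.

**Definition 2.** *A loss is* realizable $H$-consistent *if for every realizable source and every $\epsilon>0$ there is a $\delta>0$ such that, for every $\delta$-minimizer, every classifier $g$ with $g(x)\in\operatorname{argmax}_z f_z(x)$ has error at most $\epsilon$.*

Our hard sources have finite support. We write $A_z$ for the set of points labeled $z$, and $P(S)$ for the marginal probability of $S$. For every loss that we analyze, the expected loss is a sum $\sum_z R_z(f_z)$ of terms that are bounded below. For $L_\ell$,

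$$R_z(f)=\mathbf E[\ell(f)-1_{A_z}f].$$

Consequently, each component $f_z$ of a $\delta$-minimizer minimizes $R_z$ over $H$ to within $\delta$.

### 2.2. Classes of scoring functions

Throughout, $H$ is nonempty and *closed under scaling*: $ah\in H$ for all $h\in H$ and real $a$. It is *closed under shifts* if also $h+a\in H$. In that case it contains the constants. The VC dimension of $H$ is that of the family $\mathcal S(H)=\{\{h>0\}:h\in H\}$.

A pattern $\sigma\in\{-1,1\}^N$ is *realized* on $x_1,\dots,x_N$ if some $h\in H$ has $\sigma_ih(x_i)>0$ for all $i$. A *change* of $\sigma$ is an index $i$ with $\sigma_i\ne\sigma_{i+1}$. The changes of a set of positions are those of its indicator.

**Definition 3.** *A sequence of points is* $r$-rich *if every pattern with at most $r$ changes is realized on it. It is* $(r,b)$-tame *if there do not exist $h\in H$ and $r+2$ groups of $b$ positions, each group entirely before the next, on which $h$ is alternately strictly positive and strictly negative. The class $H$* has thresholds *if there are arbitrarily long $1$-rich sequences.*

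Richness and tameness pass to subsequences. For a class closed under shifts, having thresholds is equivalent to $\mathcal S(H)$ having infinite Littlestone dimension (see Alon et al., 2019, Theorem 3). It holds as soon as one $h\in H$ takes infinitely many values.

The following classes on $\mathbf R^n$ are closed under shifts, have thresholds, and have finite VC dimension:

- polynomials of degree at most $d$, for $d\ge1$;
- regression trees with axis-parallel splits and at most $d$ leaves, for $d\ge2$;
- ReLU or sigmoid networks with a fixed architecture and an affine output unit, provided that they can compute a nonconstant function (see Anthony & Bartlett, 1999, for the VC bounds).

Our lower bounds need their hypotheses only on a subset of $X$. They therefore also cover homogeneous linear functions for $n\ge2$, by restriction to a line that misses the origin.

## 3. Sequences on which the number of sign changes is known

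**Lemma 4.** *Let $r\ge0$, and suppose that no sequence of length $b$ is $(r+1)$-rich. Then for every $N$, every sufficiently long sequence has an $(r,b)$-tame subsequence of length $N$.*

**Proof:** Let $n=(r+2)b$, and let $\pi$ be a pattern made of $r+2$ alternating runs of length $b$. Color each $n$-element subsequence according to whether $\pi$ is realized on it. Ramsey's theorem gives a monochromatic subsequence of length $\max\{N,b(n+1)\}$. If its color is "not realized", then it is tame, because $H=-H$.

Suppose that the color is "realized". Mark $b$ positions, each followed by $n$ unmarked ones, and take any pattern with at most $r+1$ changes on the marked positions. Using unmarked positions, pad each run to length $b$, and append further runs until there are $r+2$. The result is $\pi$ or $-\pi$, so it is realized. Thus the marked sequence is $(r+1)$-rich, a contradiction. □

**Lemma 5.** *If $H$ has thresholds and finite VC dimension, then for some $r,b\ge1$ there are arbitrarily long sequences that are both $r$-rich and $(r,b)$-tame.*

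**Proof:** An $r$-rich sequence of length $r+1$ is shattered. So there is a largest $r\ge1$ for which arbitrarily long $r$-rich sequences exist. For some $b$, no sequence of length $b$ is $(r+1)$-rich. Apply Lemma 4 to a long $r$-rich sequence. □

Scaling turns decision lists into argmax classifiers.

**Lemma 6.** *On an $r$-rich sequence, let $S_1,\dots,S_j$, with $j\le k$, be sets with at most $r$ changes each, where $S_j$ contains every point. Label each point by the least $z$ such that it belongs to $S_z$. Every source on these labeled points is realizable w.r.t. $H$.*

**Proof:** Put $S_z=\emptyset$ for $z>j$. Choose $g_z\in H$ positive on $S_z$ and negative on the other points, and let $h_z=\lambda^{-z}g_z$. At a point labeled $y$ we have $h_z<0<h_y$ for $z<y$. If $\lambda$ is large, we also have $|h_z|<h_y$ for $z>y$. □

## 4. Four classes rule out realizable H-consistency

In this section, $\varphi:\mathbf R\to[0,\infty)$ is nonincreasing, with $\varphi(0)>0$ and $\varphi(u)\to0$ as $u\to\infty$. It need not be convex. Let

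$$L^\varphi(y,s)=\varphi(s_y)+\sum_{z\ne y}\varphi(-s_z).$$

Taking $\varphi(u)=\ln(1+e^{-u})$ gives $L_{\rm logit}$. Here $R_z(f)=\mathbf E[\varphi(\sigma_zf)]$, where $\sigma_z$ is $1$ on $A_z$ and $-1$ elsewhere.

**Theorem 7.** *Let $H$ be closed under scaling and have finite VC dimension. Suppose that either (a) $H$ has thresholds, or (b) $H$ is closed under shifts and $\mathcal S(H)$ is infinite. Then $L^\varphi$ is not realizable $H$-consistent for any $k\ge4$.*

We prove (a) here and (b) in Appendix A. As in the construction of Long and Servedio, heavy points constrain the scores and light points are misclassified.

**(I): The source.** Take $r$, $b$ and a sequence from Lemma 5. Divide the sequence into blocks of $2b$ points, and label the blocks according to the word

$$1\,(4\,3)^{(r+1)/2}\,2\quad\text{if $r$ is odd},\qquad\quad 3\,4\,1\,(4\,3)^{r/2}\,2\quad\text{if $r$ is even}.$$

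Each of $A_1$ and $A_2$ has at most $r$ changes. When these two classes are deleted, the label switches between $3$ and $4$ exactly $r$ times. By Lemma 6, the labeling is realizable.

Let $Z$ be the last block labeled $3$. Let $T_3$ consist of all other blocks, and let $T_4\subseteq T_3$ consist of the $r+1$ blocks immediately before $Z$. For both parities:

- $\sigma_4$ alternates from block to block on $T_4$, and ends with $+1$;
- $\sigma_3$ has $r-1$ changes on $T_3$, and equals $-1$ on both neighbors of $Z$.

By richness there are $g_3,g_4\in H$ with $\sigma_zg_z>0$ on $T_z$. Put $a=\varphi(0)$. Scale up $g_4$, and then choose $\eta\in(0,1]$, so that

$$\sum_{x\in T_4}\varphi(\sigma_4g_4)\le \frac a4,\qquad \eta\sum_{x\notin T_4}\varphi(\sigma_4g_4)\le \frac a4.$$

Next scale up $g_3$, and then choose $\eta'\in(0,\eta]$, so that

$$\sum_{x\in T_3}\varphi(\sigma_3g_3)\le \frac{\eta a}4,\qquad \eta'\sum_{x\in Z}\varphi(\sigma_3g_3)\le \frac{\eta a}4.$$

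Give weight $1$ to each point of $T_4$, weight $\eta$ to each point of $T_3\setminus T_4$, and weight $\eta'$ to each point of $Z$. We leave the weights unnormalized, which only rescales $\delta$.

**(II): Every approximate minimizer fails on $Z$.** We have $R_4(g_4)\le a/2$ and $R_3(g_3)\le\eta a/2$. If $\delta<\eta a/2$, a $\delta$-minimizer therefore has $R_4(f_4)<a$ and $R_3(f_3)<\eta a$. A point with $\sigma_zf_z\le0$ costs at least $a$ times its weight. Hence $\sigma_zf_z>0$ throughout $T_z$, for $z=3,4$.

If $f_4$ were negative at $b$ points of $Z$, these points and the blocks of $T_4$ would form $r+2$ alternating groups. If $f_3$ were positive at $b$ points of $Z$, they would add two changes to its $r-1$ changes on $T_3$, again giving $r+2$ alternating groups. Tameness excludes both possibilities.

Since $|Z|=2b$, some $x\in Z$ satisfies $f_3(x)\le0\le f_4(x)$. Its label is $3$, so some argmax classifier misclassifies it. Definition 2 thus fails for every $\epsilon$ below the probability of a point of $Z$. □

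**Proposition 8.** *For $k=3$ and the class $H$ of affine functions on $\mathbf R$, the loss $L_{\rm logit}$ is realizable $H$-consistent.*

**Proof:** In a realizable source, the classes of positive probability occupy disjoint open intervals. For the leftmost and the rightmost of these classes, and for any class of probability zero, some affine $g$ has $\sigma_zg>0$ almost surely. Scaling $g$ gives $\inf R_z=0$, by dominated convergence. After renaming the classes, we may thus assume that every $\delta$-minimizer has $R_1(f_1),R_3(f_3)\le\delta$. Also $R_2(f_2)\le R_2(0)+\delta=\ln2+\delta$.

Fix $M>0$. A point is classified correctly if $\sigma_1f_1>M$, $\sigma_3f_3>M$ and $\sigma_2f_2>-M$. Since $\varphi(-M)\ge M$, Markov's inequality bounds the error by $2\delta/\varphi(M)+(\ln2+\delta)/M$. Take $M$ large and then $\delta$ small. □

## 5. With more classes, the accuracy tends to zero

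In this section, $\ell$ is differentiable and strictly convex, and both $\ell(u)$ and $\ell(u)-u$ are bounded below. This includes $L_{\rm logit}$, $L_Q$, and every loss in the negative result of Long & Servedio (2013).

**Theorem 9.** *For every such $\ell$ and every $\epsilon\in(0,1/2)$ there is a $k_0$ with the following property. Let $H$ be closed under scaling and shifts, have thresholds, and have finite VC dimension, and let $k\ge k_0$. Then there are a finitely supported source, realizable w.r.t. $H$, and a $\delta>0$ such that every $\delta$-minimizer of $L_\ell$ has accuracy at most $\epsilon$, however ties are broken.*

*One may take $\ln k_0=O(\epsilon^{-2}\ln^2(1/\epsilon))$ for $L_{\rm logit}$, and $\ln k_0=O(\epsilon^{-3}\ln^2(1/\epsilon))$ for $L_Q$.*

We will find a level $t$ such that, at most points, the correct class scores at most $t$ while another class scores more than $t$.

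### 5.1. Three lemmas

A *level set* of $f$ is a set of the form $\{f>u\}$ or $\{f\le u\}$.

**Lemma 10.** *Let $H$ be closed under shifts. On an $(r,b)$-tame sequence of length at least $2b$, every level set of every $f\in H$ differs in at most $(r+2)b$ positions from a set with at most $r$ changes.*

**Proof:** The level set is the strict sign pattern of a shift of $f$ or $-f$. Cut the sequence into stretches from left to right. The first stretch ends when one sign, say $s_1$, has occurred $b$ times. Stretch $i+1$ ends when $s_{i+1}=-s_i$ has occurred $b$ times within it. By tameness, at most $r+1$ stretches are completed, and they may be followed by one incomplete stretch.

Assign the sign $s_1$ to the first stretch and $s_i$ to stretch $i+1$. The resulting pattern has at most $r$ changes, and it makes at most $b$ errors in each stretch. □

The assumptions on $\ell$ imply that $\ell'$ is continuous and increasing, and takes every value in $(0,1)$. Define $t(p)$ by $\ell'(t(p))=p$.

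In the next two lemmas, $H$ is closed under shifts, $P$ has finite support, $P(A)>0$, and $f\in H$ minimizes $R(f)=\mathbf E[\ell(f)-1_Af]$ over $H$ to within $\delta$. The first lemma says that a rare class rarely receives a high score.

**Lemma 11.** *For $p\in(0,1)$ there is a $K(p)$, depending only on $\ell$ and $p$, such that $P(f>t(p))\le K(p)P(A)$ whenever $\delta$ is small enough in terms of $\ell$, $p$ and $P(A)$. We may take $K(p)=3/p$ for $L_{\rm logit}$ and $K(p)=1+3/p^2$ for $L_Q$.*

**Proof:** Write $t=t(p)$. Suppose first that $\ell'>0$ everywhere, and let $d=t-t(p/2)$. Then

$$\delta\ge R(f)-R(f-d)\ge \frac{dp}2\,P(f>t)-d\,P(A).$$

This gives $K(p)=3/p$ when $\delta\le dP(A)/2$.

Otherwise $\ell$ has a minimizer $u_0<t$. Put $C=\ell(u_0)-u_0-\inf_u(\ell(u)-u)$. Comparing $f$ with the constant $u_0$ gives

$$\delta\ge(\ell(t)-\ell(u_0))\,P(\{f>t\}\setminus A)-C\,P(A).$$

This gives $K(p)=1+(C+1)/(\ell(t)-\ell(u_0))$ when $\delta\le P(A)$. For $L_Q$ we have $u_0=0$ and $C=1/2$. □

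For bounds in the other direction, fix $q\in(0,1/2]$ and let $c=t(q)$. Let $w(u)=\max\{\ell'(u),0\}$ for $u<c$, and $w(u)=\max\{1-\ell'(u),0\}$ for $u\ge c$. The two boundedness assumptions on $\ell$ make $w$ integrable. Define

$$\Delta=\int_{t(q/2)}^{c}(q-\ell'(u))\,du>0,\qquad \omega(\beta)=\int_{\mathbf R}\min\{\beta,w(u)\}\,du .$$

By dominated convergence, $\omega(\beta)\to0$ as $\beta\to0$. For $L_{\rm logit}$ and $L_Q$ we have

$$\Delta\ge q^2/8,\qquad\quad \omega(\beta)\le4\sqrt\beta\quad\text{for }\beta\le q/2. \tag{1}$$

The first bound follows from $\ell''\le1$. For the second, $\omega(\beta)\le\beta$ for $L_Q$, while splitting the integral at $\pm\ln(1/\beta)$ gives $\omega(\beta)\le2\beta(1+\ln(1/\beta))$ for $L_{\rm logit}$.

**Lemma 12.** *Suppose that $P(A)=q$.*

*(a) If $|P(A\cap S)-qP(S)|\le\beta\le q/2$ for every level set $S$ of $f$, then $P(f\le t(q/2))\le(\delta+\omega(\beta))/\Delta$.*

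*(b) Let $p\in(0,q/2]$ satisfy $\omega(p)\le\Delta/2$. There is a $\gamma=\gamma(\ell,q,p)>0$ such that, if $\delta\le\gamma$, then $P(A\cap\{f>t(p)\})>\gamma$.*

**Proof:** We write the loss as an integral over thresholds, as in Schervish (1989). Since the constant $c$ is in $H$,

$$\delta\ge R(f)-R(c)=\int_{\mathbf R}J(u)\,du,$$

where

$$J(u)=\begin{cases}P(A\cap\{f\le u\})-\ell'(u)P(f\le u),&u<c,\\ \ell'(u)P(f>u)-P(A\cap\{f>u\}),&u\ge c.\end{cases}$$

In both cases $J(u)\ge-w(u)$.

Under the hypothesis of (a), we also have $J\ge-\beta$ everywhere. On $[t(q/2),c)$, where $\min\{\beta,w\}=\beta$, we have the stronger bound

$$J(u)\ge(q-\ell'(u))\,P(f\le t(q/2))-\beta.$$

Integrating gives $\delta\ge\Delta\,P(f\le t(q/2))-\omega(\beta)$.

For (b), write $t=t(p)$, and suppose that $P(A\cap\{f>t\})\le\gamma$. Below $t$ we have $w\le p$, so this range contributes at least $-\omega(p)\ge-\Delta/2$. On $[t,c)$ we have $J\ge q-\gamma-\ell'$. Above $c$ we have $J\ge-\min\{\gamma,w\}$. Hence

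$$\gamma\ge\delta\ge\Delta/2-\gamma(c-t)-\omega(\gamma),$$

which is false for small $\gamma$. □

### 5.2. Proof of Theorem 9

Take $r$ and $b$ from Lemma 5. The marginal of our source is uniform on an $r$-rich, $(r,b)$-tame sequence of length $N$. We choose $N$ after the other parameters of the construction, so that all the pieces below have integer lengths and $\rho=(r+2)b/N$ is as small as needed. We choose $\delta$ last. Classes that the construction does not use are left empty.

**(I): The source when $r\ge2$.** Set

$$q=\frac1{\lceil5/\epsilon\rceil},\qquad K=K(q/2),\qquad\theta=\frac1{\lceil K/q\rceil},\qquad D=\Big\lceil\frac{\ln(1/q)}{\theta}\Big\rceil.$$

Let $B$ be the least integer with $B\ge4/q$ and $\omega(4q/B)\le q\Delta/2$. The classes are the nodes of a complete $B$-ary tree whose leaves have depth $D+1$. There are at most $B^{D+2}$ of them, whatever the value of $r$.

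Let $m=\lfloor r/2\rfloor$. Each node $v$ has a *territory* $I_v$ made of $m$ intervals of equal length. The territory of the root is the whole sequence, cut into $m$ equal intervals. Put $\theta_v=q$ at the root, and $\theta_v=\theta$ at the other internal nodes.

At an internal node $v$, cut each of its $m$ intervals into $B$ equal *periods*. The first $\theta_v$ fraction of every period is labeled $v$. The remainders of the $i$th periods, one from each interval, form the territory of the $i$th child. At a leaf $v$, all of $I_v$ is labeled $v$.

The label of a point is the deepest node whose territory contains it, and every territory has at most $2m\le r$ changes. So Lemma 6, with the nodes listed by decreasing depth, shows that the source is realizable.

**(II): The root masks almost every point.** We claim that if $\rho$ is small enough, then for each internal node $v$ and each level set $S$ of a function in $H$,

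$$|P(A_v\cap S)-\theta_vP(I_v\cap S)|\le4P(A_v)/B. \tag{2}$$

First let $S$ be any set with at most $r$ changes. A period contained in $S$, or disjoint from it, contributes zero to the difference. There are at most $r\le3m$ other periods, and each contributes at most $P(A_v)/(mB)$ in absolute value. By Lemma 10, passing to a level set adds at most $\rho$. Taking $\rho\le\min_vP(A_v)/B$ proves (2).

Now consider a $\delta$-minimizer, and let $t=t(q/2)$. Every correctly classified point is of one of the following four kinds.

1. Its label is the root. These points have probability $q$.
2. Its label is a leaf. These points have probability at most $(1-\theta)^D\le q$.
3. The root's score there is at most $t$. By (2) and Lemma 12(a) with $\beta=4q/B$, these points have probability at most $q$ when $\delta\le q\Delta/2$.
4. Its label is an internal node $v$ other than the root, and $f_v>t$ there.

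For the fourth kind, (2) and Lemma 11 give, for small $\delta$,

$$P(A_v\cap\{f_v>t\})\le\theta P(f_v>t)+\frac{4P(A_v)}B\le\Big(\theta K+\frac4B\Big)P(A_v)\le2qP(A_v).$$

Summing over $v$, we conclude that the accuracy is at most $5q\le\epsilon$.

**(III): The case $r=1$.** Let $M=\lceil6/\epsilon\rceil$ and $q=1/M^2$. Take $p$ and $\gamma$ as in Lemma 12(b), and put $t=t(p)$, $K=K(p)$ and $\theta=q/\lceil K\rceil$.

Cut the sequence into $M$ equal periods. Each period starts with a *large* class, an interval of probability $q$. The rest of the period is divided into *small* classes, intervals of probability $\theta$. There are at most $1/\theta$ classes. The source is realizable by Lemma 6, applied to initial segments.

By Lemma 10, each set $\{f_z>t\}$ agrees, up to probability $\rho$, with an initial or final segment $Z_z$. Take $\rho,\delta\le\gamma$. By Lemma 12(b), $Z_z$ meets $A_z$ for each large class $z$. The points outside all of these segments form an interval that contains no entire large class, and so have probability at most $2/M$.

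For a small class and small $\delta$, Lemma 11 gives $P(Z_z)\le K\theta+\rho$. These are initial or final segments, so their union has probability at most $2(K\theta+\rho)$.

Discard the uncovered interval, this union, the large classes themselves, and all points where some $Z_z$ disagrees with $\{f_z>t\}$. At every remaining point, the correct class scores at most $t$ and some large class scores more. For small $\rho$, the accuracy is therefore at most

$$\frac2M+2(K\theta+\rho)+Mq+\frac\rho\theta\le\frac6M\le\epsilon .$$

**(IV): The number of classes.** In both cases the number of classes depends only on $\ell$ and $\epsilon$. Let $k_0$ be the larger of the two numbers.

For $L_{\rm logit}$ and $L_Q$, (1) shows that $B$ is polynomial in $1/\epsilon$. It also lets us take $p=q^4/4096$ in (III), so that case uses polynomially many classes. By Lemma 11, $D=O(\epsilon^{-2}\ln(1/\epsilon))$ for $L_{\rm logit}$, and $D=O(\epsilon^{-3}\ln(1/\epsilon))$ for $L_Q$. The bound $B^{D+2}$ now gives the stated estimates. □

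### 5.3. The decay cannot be polynomial for the quadratic loss

Let $H_{\rm int}$ consist of the functions $a+a'1_I$ on $\mathbf R$, where $I$ is an interval and $a,a'$ are real. It satisfies the hypotheses of Theorem 9. The following is proved in Appendix B.

**Theorem 13.** *On every finitely supported source that is realizable w.r.t. $H_{\rm int}$, a minimizer of $L_Q$ exists, and every minimizer has accuracy $\Omega(1/\log^4k)$ when ties are broken in favor of the correct label. Hence Theorem 9 requires $\ln k_0=\Omega(\epsilon^{-1/4})$ for $L_Q$.*

## 6. Conclusion

Under the closure and richness assumptions above, the failure of one-vs-rest training needs nothing more than finite VC dimension. Four classes suffice for the logistic loss to fail, and a number of classes unrelated to the size of the model suffices for almost every prediction to be wrong.

Our sources are tailored to $H$, and their supports may be enormous. As in Definition 2, the $k$ scoring functions are chosen independently, so networks whose outputs share hidden layers are not covered. We leave open the exact exponent of $\log k$ for $L_Q$, and whether the uniform rate for $L_{\rm logit}$ can be made polynomial in $k$.

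## A. Proof of Theorem 7(b)

By part (a), we may assume that $H$ does not have thresholds. Suppose that $L^\varphi$ is realizable $H$-consistent. We will show that the VC dimension is infinite.

**Sums produce no new patterns.** Let $h,h'\in H$, with $h+h'$ nowhere zero on a finite set $T$. Label the points of $T$ by $1$ where $h+h'>0$ and by $2$ elsewhere, and weight them uniformly. This source is realized by $h$, $-h'$ and $k-2$ very negative constants.

Since $R_2(-f)=R_1(f)$, for every $\delta$ there is a $\delta$-minimizer with $f_2=-f_1$. Definition 2, with $\epsilon<1/|T|$, forces the correct class to have strictly the largest score at every point. So $f_1\in H$ realizes the sign pattern of $h+h'$ on $T$.

**Doubling.** Call $j$ *free* if there are arbitrarily large finite sets $U$ such that every subset of $U$ of size at most $j$ has the form $U\cap\{h>0\}$ with $h\in H$. A free number is at most the VC dimension.

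Balogh & Bollobás (2005) proved that, for every $N$, every sufficiently large family of sets has members $S_1,\dots,S_N$ and points $x_1,\dots,x_N$ such that the relation $x_i\in S_{i'}$ is one of $i=i'$, $i\ne i'$ and $i\le i'$. For $\mathcal S(H)$ and large $N$, the third is impossible because $H$ does not have thresholds. On a finite set, $\mathcal S(H)$ is closed under complements. Hence $1$ is free. It remains to show that if $j$ is free, then so is $2j$.

Lemma 4 with $r=0$ gives a fixed $b$ and arbitrarily large $(0,b)$-tame sets $U$ witnessing that $j$ is free. On such a set, no $h$ has both $2b$ positive and $2b$ negative values, since the first sign to occur $b$ times would be followed by $b$ occurrences of the other. By shifting, if $|U|\ge4b$, then every $h$ equals its median at all but at most $4b$ points of $U$.

Assume also that $|U|>2j$. For each nonempty $S\subseteq U$ with $|S|\le j$, take a function whose positive set in $U$ is $S$, and subtract its median, which is at most zero. The result $h_S\in H$ is positive on $S$, and is nonzero at no more than $4b$ points of $U$.

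Fix $N$, and choose a uniformly random $N$-element subset $U'$ of $U$. The expected number of pairs $(S,x)$ with $S\subseteq U'$, $x\in U'\setminus S$ and $h_S(x)\ne0$ is at most

$$\sum_{i=1}^j4b\,|U|^i\,(N/|U|)^{i+1}.$$

This is below $1$ when $|U|$ is large. So there is a $U'$ on which each $h_S$ with $S\subseteq U'$ vanishes outside $S$.

For $S,S'\subseteq U'$ and small $\gamma>0$, the sum $h_S+(h_{S'}-\gamma)$ is positive on $S\cup S'$ and negative on the rest of $U'$. By the first step, this pattern is realized. Thus $2j$ is free. □

## B. Proof of Theorem 13

On a finite support, $H_{\rm int}$ is a finite union of subspaces, so a minimizer exists. Each $f_z$ is the orthogonal projection of $1_{A_z}$ onto the span of $1$ and some $1_I$. It therefore takes values in $[0,1]$ and is calibrated:

$$P(A_z\cap\{f_z=u\})=u\,P(f_z=u).$$

Let $\alpha$ be the accuracy, and let $\Gamma=\mathbf E[f_y(x)]=\sum_z\mathbf E[f_z^2]$.

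**A lower bound on $\Gamma$.** We have $R_z(f_z)=-\mathbf E[f_z^2]/2$. Comparing $f_z$ with the best multiple of $1_I$ gives $\mathbf E[f_z^2]\ge P(A_z\cap I)^2/P(I)$ for every interval $I$ of positive probability.

Let $n=\lceil\log_2(2k)\rceil$. For $i=1,\dots,n$, group together the classes whose probability is in $(2^{-i},2^{1-i}]$. The groups have total probability at least $1/2$.

Consider a group of $j\ge1$ classes with total probability $\mu$. Each of their target functions changes value at most twice. So, when all other classes are deleted, the labels form at most $2j+1\le3j$ runs. At least $j/2$ of the classes have at most six runs, and each of these has a run of probability at least $\mu/(12j)$. The intervals spanned by these runs are disjoint. By Cauchy–Schwarz, the group contributes at least $(\mu/24)^2$ to $\Gamma$. Summing over the groups gives $\Gamma\ge1/(2304\,n)$.

**The labels do not cross.** Join the two ends of the support to form a circle. Each target function $h_z$ attains its maximum on an arc $J_z$ and its minimum elsewhere. Let $z_0$ be a class whose minimum is largest. Then $A_z\subseteq J_z$ for $z\ne z_0$. Moreover, if $\max h_z\ge\max h_{z'}$ and $z'\ne z$, then $A_{z'}$ misses $J_z$. Hence no two classes other than $z_0$ occur in the cyclic order $z,z',z,z'$.

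**High scores yield correct predictions.** Let $\tau_0$ be the largest number such that $P(f_z\ge\tau_0)\ge1/2$ for some $z$. For $\tau\in(0,1]$ with $\tau\ge\tau_0$, define

$$U_z(\tau)=\{f_z>\tau\},\qquad G(\tau)=\bigcup_{z\ne z_0}U_z(\tau).$$

Each nonempty $U_z(\tau)$ is an arc of probability below $1/2$. Its endpoints are labeled $z$, since otherwise moving an endpoint to the lower value of $f_z$ would reduce the loss.

No two of these arcs cover the circle. Because the labels do not cross, the arcs with $z\ne z_0$ are therefore nested or disjoint, and an inner arc contains no point bearing the label of an outer one. So in each maximal arc $U_z(\tau)$, the points labeled $z$ are classified correctly unless they lie in $U_{z_0}(\tau)$. By calibration,

$$\alpha\ge\tau P(G(\tau))-P(U_{z_0}(\tau)). \tag{3}$$

Suppose that $U_{z_0}(\tau)$ is nonempty, and let $\tau'>\tau$ be the value of $f_{z_0}$ on it. Applying (3) at $\tau'$ gives $P(G(\tau'))\le\alpha/\tau$. The points of $U_{z_0}(\tau)\setminus G(\tau')$ that are labeled $z_0$ are classified correctly, so $\tau P(U_{z_0}(\tau))\le\alpha+\alpha/\tau$. Thus $P(U_{z_0}(\tau))\le2\alpha/\tau^2$ in all cases. Together with (3), this gives

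$$P\big(\max_zf_z>\tau\big)\le5\alpha/\tau^3. \tag{4}$$

Finally, take $\tau=\max\{\tau_0,\Gamma/2\}$. If $\tau=\Gamma/2$, then $\Gamma\le\tau+P(\max_zf_z>\tau)$, and (4) gives $\alpha\ge\tau^4/5$. If $\tau=\tau_0$, then calibration gives $P(f_y(x)\ge\tau)\ge\tau/2$. These points are classified correctly unless $\max_zf_z>\tau$, so $\tau/2\le\alpha+5\alpha/\tau^3$. In both cases,

$$\alpha\ge\tau^4/12\ge(\Gamma/2)^4/12=\Omega(1/\log^4k).\qquad\square$$
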